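# Two-Server Private Information Retrieval with Result Verification and No Client Secrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic private information retrieval (PIR) with result verification usually relies on client randomness that the cheating server cannot see. We ask what verification costs when that server knows everything the client knows, as it may when the result is meant to convince a third party. We consider one-round, perfectly correct and perfectly private schemes for $m$ files of $L$ bits, with forgery probability $2^{-\lambda}$. Let $m$ and $\lambda$ be large, with $\lambda\le mL$ and $L\le 2^m$. For two servers, the optimal download exceeds the capacity bound by $\Theta(\min\{m\lambda,\sqrt{mL\lambda}\})$ bits. The excess is $(2+o(1))m\lambda$ when $m$, $\lambda$ and $L/(m\lambda)$ tend to infinity. The lower bounds cover nonlinear schemes, and extend to $k$ servers with $t$-privacy and $s$ cheaters whenever $s+t\ge k$. For $s+t<k$ we give a scheme whose download does not depend on $m$, and we find the optimal order of the excess among linear schemes when $\log L\le\lambda\le L$.

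## I. Introduction

In *private information retrieval* (PIR) [1], each of $k$ servers stores files $x_1,\dots,x_m\in\{0,1\}^L$. A client wants $x_i$, and no $t$ servers should learn anything about $i$. If the answers have $D$ bits in total, the *download rate* is $L/D$. Sun and Jafar [2] proved that the best rate is

$$C_m=\frac{1-\tau}{1-\tau^m},\qquad \tau=\frac tk .$$

We measure a scheme by its *overhead* $\Delta=D-L/C_m$.

Kruglik, Dau, Kiah and Wang [3] studied the rate of two-server schemes that detect a cheating server. Their adversary knows the database, the index and its own query. Disclosing more to it gives three levels of verification.

- *Private.* The verification key is hidden from the adversary.
- *Public.* The key is disclosed, but the client's coins and the other queries are hidden.
- *Transparent.* The adversary knows all of the client's coins, and hence all queries.

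The first two levels are those of [3]. Information-theoretic private verification is also studied in [4]–[8]. The publicly verifiable schemes of [3], [9] use computational assumptions, and so do the schemes based on digests or commitments [10], [11].

A public key alone does not protect a third party. In [3], the key is $g^{\mathrm v}$ and the client knows $\mathrm v$, so the client and one server can together certify any file. An eavesdropper who reads both queries also learns $\mathrm v$. This leads to our question: *what download is needed for transparent verification against unbounded adversaries?*

Suppose that up to $s$ servers cheat and that forgeries may succeed with probability $2^{-\lambda}$. Fix $k$, let $m$ and $\lambda$ be large, and let $L\le(k/t)^m$. For one-round schemes with perfect correctness and privacy, we prove the following (Theorem 5).

- If $s+t\ge k$ and $\lambda\le mL$, the optimal overhead is $\Theta(\min\{m\lambda,\sqrt{mL\lambda}\})$. This includes the two-server case. The rate can therefore approach capacity if and only if $L/(m\lambda)\to\infty$.
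- If $s+t\ge k$ and $m,\lambda,L/(m\lambda)\to\infty$, the optimal overhead is $(1+o(1))\,km\lambda/(k-s)$.
- If $s+t<k$ and $\log L\le\lambda\le L$, the optimal overhead of *linear* schemes is $\Theta(\min\{m\lambda,L^{t/(t+1)}\lambda^{1/(t+1)}\})$.

The closest work on PIR is by Wang, Sun and Skoglund [12]. Their servers share randomness and send hashes that the adversary cannot see, in one model a hash of every file. They let $L\to\infty$ with $m$ fixed, so the cost of hashing vanishes. Our second result shows that, for long files, this cost cannot be reduced in our model, even by a constant factor.

Square-root bounds are known for private-coin simultaneous messages [13], [14] and for the index problem with an untrusted helper [15]. From these works we borrow the hashing of blocks, the crossing of a random row with a random column, and the repetition of a message until a union bound excludes all false proofs. For long files, however, a square-root bound is weaker than the capacity bound. The main new step is to show that each repeated answer carries only $O(\Delta)$ fresh bits about the undesired files. To our knowledge, the cost of transparent verification in PIR has not been determined before.

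## II. Preliminaries

### A. Notation

Logarithms are binary and $[n]=\{1,\dots,n\}$. We assume $1\le s,t\le k-1$ and that $\lambda$ is a positive integer. Implied constants depend only on $k$. A *$t$-set* is a set of $t$ servers, and $T^c=[k]\setminus T$.

We use Fano's inequality and Han's inequality. The latter says that the average of $H(Y_T)$ over the $t$-subsets $T$ of $[n]$ is at least $\frac tn H(Y_1,\dots,Y_n)$, also under conditioning.

### B. PIR Based on Secret Sharing

The following standard scheme $\Gamma_0$ (compare [16]) retrieves record $q$ out of $n$ records of $N$ bits. Take distinct points $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_{k-t}$ in a binary field of constant size. Split record $l$ into $k-t$ vectors $y_{l,e}$ of equal length, padding if necessary.

The client draws independent uniform polynomials $f_{l,e}$ of degree less than $k$, subject to $f_{l,e}(\beta_{e'})=1$ if $(l,e)=(q,e')$ and $f_{l,e}(\beta_{e'})=0$ otherwise. Server $j$ receives the values $f_{l,e}(\alpha_j)$ and returns $\sum_{l,e}f_{l,e}(\alpha_j)y_{l,e}$. Interpolation at $\beta_e$ gives $y_{q,e}$.

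Any $t$ queries are jointly uniform. The download is $N/(1-\tau)+O(1)$ bits and the upload is $O(n)$ bits.

### C. PIR Model

**Definition 1 (Scheme).** A scheme has three algorithms, which use independent coins $\omega,\rho_1,\dots,\rho_k$ with finite ranges.

- $(\mathrm{vk},\sigma_1,\dots,\sigma_k)\leftarrow\mathtt{QueriesGen}(m,i;\omega)$.
- $\pi_j\leftarrow\mathtt{AnswerGen}(j,\sigma_j,\mathbf x;\rho_j)$, where $\pi_j\in\{0,1\}^{\ell_j}$.
- $\mathtt{Verify}(i,\mathrm{vk},\pi_1,\dots,\pi_k)$, which is deterministic and returns a file or $\perp$.

We require *correctness*: honest answers always give $x_i$. We also require *$t$-privacy*: for each $t$-set $T$, the distribution of $\sigma_T$ does not depend on $i$. We write $\ell_S=\sum_{j\in S}\ell_j$ and $D=\ell_{[k]}$. The scheme is *linear* if, for fixed $\sigma_j$ and $\rho_j$, the answer $\pi_j$ is an $\mathbb F_2$-affine function of $\mathbf x$.

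**Definition 2 (Transparency).** For $S\subseteq[k]$, let

$$\epsilon_S(i,\mathbf x,\omega)=\max_{\hat\pi_S}\ \Pr_{\rho}\big[\mathtt{Verify}(i,\mathrm{vk},\hat\pi_S,\pi_{S^c})\notin\{x_i,\perp\}\big].$$

The scheme is *$(s,\lambda)$-transparent* if $\mathbb E_\omega\,\epsilon_S(i,\mathbf x,\omega)\le2^{-\lambda}$ for all $i$, $\mathbf x$ and $|S|\le s$.

As in [3], the adversary answers without seeing the honest answers. Unlike [3], we allow servers to toss coins, and Remark 2 shows why this is needed. Averaging over $\omega$ strengthens our lower bounds. Our constructions are secure for every $\omega$.

**Remark 1.** The public level needs no computational assumption. The scheme $\Pi_1$ of [3] retrieves $x_i$ and $\mathrm vx_i$. Take $\mathrm v=\mathrm v_1+\mathrm v_2$ with independent uniform $\mathrm v_j\in\mathbb F_p$, and let server $j$ receive and echo $\mathrm v_j$. The verifier then needs no key. A forgery shifts $(\mathrm v,x_i,\mathrm vx_i)$ by some $(e,e_0,e_1)$ that is independent of $\mathrm v$ and has $e_0\ne0$. It passes only if $\mathrm ve_0=e_1-e(x_i+e_0)$, which has probability at most $1/p$. This is the check of [17]. The costs proved below thus come from disclosing the client's coins.

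## III. Our Constructions

### A. Hashing Blocks of Files

Fix $b\in[m]$ and group the files into $a=\lceil m/b\rceil$ blocks $y_1,\dots,y_a$ of $bL$ bits, padding the last one. Put $w=\lceil\lambda/(k-s)\rceil+1$ and $f=w+\lceil\log(bL)\rceil$.

View a block as a polynomial $y(z)$ over $\mathbb F_{2^f}$ of degree less than $bL$. For $\rho=(\zeta,\gamma)\in\mathbb F_{2^f}^2$, let $h_\rho(y)$ be the first $w$ bits of $\gamma\,y(\zeta)$. The scheme $\Gamma_1$ follows the ideas of [12], [15].

- $\mathtt{QueriesGen}$: Generate the queries of $\Gamma_0$ for the block $y_q$ that contains $x_i$. There is no key.
- $\mathtt{AnswerGen}$: Draw a uniform $\rho_j$. Return the answer of $\Gamma_0$, the value $\rho_j$, and $h_{\rho_j}(y_1),\dots,h_{\rho_j}(y_a)$.
- $\mathtt{Verify}$: Decode a block $\hat y$ as in $\Gamma_0$. If $h_{\rho_j}(\hat y)$ equals the $q$th hash of server $j$ for every $j$, output the requested file of $\hat y$. Otherwise output $\perp$.

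**Theorem 1.** *The scheme $\Gamma_1$ is linear and $(s,\lambda)$-transparent. Its upload is $O(a)$, and*

$$D\le\frac{bL}{1-\tau}+ka\Big(\frac{\lambda}{k-s}+2\Big)+O(\lambda+\log(bL)).$$

*Proof.* Correctness, privacy, linearity and the costs follow from the description. Fix the queries and the forged answers. Then $\hat y$ is fixed, because the honest answers of $\Gamma_0$ use no server coins. If $\hat y\ne y_q$, each honest server's check passes with probability at most $bL/2^f+2^{-w}\le2^{1-w}$. These events are independent, and $(k-s)(w-1)\ge\lambda$. ∎

The proof applies even when the client sends malformed queries.

### B. Crossing Hyperplanes

Assume $s+t<k$ and $\lambda\le L$. Put $f=\lambda+\lceil\log(kL)\rceil$ and $n=\lceil(L/\lambda)^{1/(t+1)}\rceil$. Encode each file $x$, injectively and $\mathbb F_2$-linearly, as a polynomial $P_x(z_0,\dots,z_t)$ over $\mathbb F_{2^f}$ of degree less than $n$ in each variable. The scheme $\Gamma_2$ is as follows.

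- $\mathtt{QueriesGen}$: Generate the queries of $\Gamma_0$ for $x_i$. Also give server $j$ its share $\mathbf g_j\in\mathbb F_{2^f}^m$ in an independent degree-$t$ Shamir sharing of the $i$th unit vector. There is no key.
- $\mathtt{AnswerGen}$: Compute $Y_j=\sum_l g_{j,l}P_{x_l}$ and draw a uniform $\rho_j\in\mathbb F_{2^f}$. Return the answer of $\Gamma_0$, the value $\rho_j$, and the restrictions $Y_j|_{z_e=\rho_j}$ for $e=0,\dots,t$.
- $\mathtt{Verify}$: Decode $\hat x$ as in $\Gamma_0$. For each set $U=\{j_0<\dots<j_t\}$, put $p_U=(\rho_{j_0},\dots,\rho_{j_t})$ and read $Y_{j_e}(p_U)$ from restriction $e$ of server $j_e$. Check that Shamir reconstruction from these $t+1$ values gives $P_{\hat x}(p_U)$. Output $\hat x$ if all checks pass, and $\perp$ otherwise.

**Theorem 2.** *If $s+t<k$ and $\log L\le\lambda\le L$, then $\Gamma_2$ is linear and $(s,\lambda)$-transparent, and*

$$D\le\frac L{1-\tau}+O\big(L^{t/(t+1)}\lambda^{1/(t+1)}\big).$$

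*Proof.* The polynomials $Y_j$ are Shamir shares of $P_{x_i}$, which gives correctness. Privacy and linearity are immediate.

Fix $\omega$ and the forged answers, and hence $\hat x$. Some set $U$ of size $t+1$ consists of honest servers. Its check passes only if $P_{\hat x}-P_{x_i}$ vanishes at the uniform point $p_U$. For $\hat x\ne x_i$, the Schwartz–Zippel lemma bounds this probability by $(t+1)n/2^f\le2^{-\lambda}$.

Each server sends $f(1+(t+1)n^t)$ extra bits, and $f=O(\lambda)$. ∎

A third party who distrusts the client should also check that the vectors $\mathbf g_j$ are a valid sharing.

## IV. Lower Bounds

Let the database $X=(X_1,\dots,X_m)$ be uniform. Generate the queries for index $i$ once, and let server $j$ answer its query repeatedly with independent coins. Call these answers $A_j^1,A_j^2,\dots$. We write $A_j=A_j^1$ and $A=(A_1,\dots,A_k)$, and $A_S^{[r]}$ denotes the first $r$ answers of every server in $S$.

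The symbols $H_i$ and $I_i$ denote entropy and mutual information in this experiment, *conditioned on $\omega$ and on all server coins*. By correctness, $H_i(X_i\mid A)=0$. By privacy, a quantity that involves only $X$ and the answers of at most $t$ servers does not depend on $i$. We then omit the subscript.

### A. Overhead Limits Fresh Information

For $u\in[m]$, define

$$\varphi_{u,j}=H_u(A_j\mid A_{[k]\setminus\{j\}},X_{[u]}),\qquad\varphi_u=\sum_{j}\varphi_{u,j}.$$

The next lemma is the converse of [2] with its slack retained.

**Lemma 1.** *Every scheme satisfies*

$$\Delta\ge\big(D-H_1(A)\big)+(1-\tau)\sum_{u=1}^m\tau^{u-1}\varphi_u. \tag{1}$$

*Moreover, for all $G\subseteq[k]$ and $r\ge1$,*

$$H_u(A,A_G^{[r]}\mid X_{[u]})\le H_u(A\mid X_{[u]})+(r-1)\sum_{j\in G}\varphi_{u,j}. \tag{2}$$

*Proof.* Let $E_u=H_u(A\mid X_{[u-1]})$ and $E_{m+1}=0$. For every $t$-set $T$, correctness and the chain rule give

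$$E_u=L+H_u(A\mid X_{[u]})\ge L+H(A_T\mid X_{[u]})+\sum_{j\notin T}\varphi_{u,j}.$$

Average over $T$. For $u<m$, privacy lets us evaluate the middle term with index $u+1$ and apply Han's inequality. For $u=m$ we drop this term. We obtain

$$E_u\ge L+\tau E_{u+1}+(1-\tau)\varphi_u.$$

Iterating proves (1), since $1/C_m=\sum_{u=1}^m\tau^{u-1}$.

For $v\ge2$, exchanging the coins of $A_j^1$ and $A_j^v$ shows that

$$H_u(A_j^v\mid A,X_{[u]})\le H_u(A_j^v\mid A_{[k]\setminus\{j\}},X_{[u]})=\varphi_{u,j}.$$

Summing over $j\in G$ and $2\le v\le r$ proves (2). ∎

Both terms on the right of (1) are nonnegative, and any file may be listed first. Hence, for all $i$, $S$ and $r$,

$$H_i(A_S)\ge\ell_S-\Delta,\qquad \sum_jH_i(A_j\mid A_{[k]\setminus\{j\}},X_i)\le k\Delta, \tag{3}$$

$$H_i(A_{[k]}^{[r]}\mid X_i)\le D-L+kr\Delta. \tag{4}$$

The definition of $\Delta$ also gives $(1-\tau)D\le L+\Delta$ and $D\le kL+\Delta$.

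**Lemma 2.** *For every $j$, we have $\ell_j=L/(k-t)+O(\Delta+D/m)$.*

*Proof.* Fix a $t$-set $T$. The files are independent, so $\sum_iI(X_i;A_T)\le D$. For some $i$ we therefore have

$$\ell_{T^c}\ge H_i(X_i\mid A_T)\ge L-D/m.$$

The average of $\ell_{T^c}$ over $T$ is $(1-\tau)D\le L+\Delta$. Thus $\ell_{T^c}=L+O(\Delta+D/m)$ for every $T$. Comparing two $t$-sets that differ by one exchange gives $\ell_j-\ell_{j'}=O(\Delta+D/m)$, and the claim follows. ∎

### B. Arbitrary Schemes with $s+t\ge k$

For $\lambda\ge16$, put

$$\lambda'=\lambda-2\log\lambda\ge\lambda/2,\qquad \eta=h_2(2/\lambda)+2/\lambda<1,$$

where $h_2$ is the binary entropy function. As $\lambda\to\infty$, we have $\lambda'/\lambda\to1$ and $\eta\to0$.

**Lemma 3.** *Consider an $(s,\lambda)$-transparent scheme with $s+t\ge k$ and $\lambda\ge16$. Let $T$ be a $t$-set, and let $G\subseteq T$ have size $k-s$. Put $r=\lfloor\ell_{T^c}/\lambda'\rfloor+1$ and $Z=(A_T,A_G^{[r]})$. Then $H(X_i\mid Z)\le\eta L$ for every $i$.*

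*Proof.* We estimate $X_i$ from $\omega$ and $Z$ in the experiment with index $i$. Search for a string $\hat\pi_{T^c}$ such that

$$\mathtt{Verify}(i,\mathrm{vk},\hat\pi_{T^c},A_{T\setminus G},A_G^v)$$

returns the same file for all $v\in[r]$, and output that file. The true $A_{T^c}$ is such a string, so the search succeeds.

Fix the database $\mathbf x$. Since $|G^c|=s$, Markov's inequality gives $\epsilon_{G^c}(i,\mathbf x,\omega)\le\lambda2^{-\lambda}$, except with probability $1/\lambda$ over $\omega$. Fix such an $\omega$, and fix $A_{T\setminus G}$. The tuples $A_G^v$ remain independent honest answers. The probability that some string gives a wrong file on all of them is at most

$$2^{\ell_{T^c}}(\lambda2^{-\lambda})^r=2^{\ell_{T^c}-r\lambda'}\lambda^{-r}\le1/\lambda.$$

The estimate is thus wrong with probability at most $2/\lambda$. Fano's inequality gives $H_i(X_i\mid Z)\le h_2(2/\lambda)+2L/\lambda\le\eta L$. Since $Z$ involves only $t$ servers, the subscript may be dropped. ∎

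So repeated answers to a single query reveal almost the whole database. By Lemma 1, the overhead must pay for this.

**Theorem 3.** *Let $s+t\ge k$ and $\lambda\ge16$. Every $(s,\lambda)$-transparent scheme satisfies*

$$(1-\eta)(m-k)L\le D+\frac{k-s}{k}\cdot\frac{\ell^*\Delta}{\lambda'}, \tag{5}$$

*where $\ell^*$ is the maximum of $\ell_{T^c}$ over all $t$-sets $T$.*

*Proof.* Take any $G$ of size $k-s$ and a $t$-set $T\supseteq G$, and define $Z$ as in Lemma 3. For $u\in[m]$, that lemma and (2) give

$$(1-\eta)(m-u)L\le I(X_{u+1},\dots,X_m;Z\mid X_{[u]})\le H(Z\mid X_{[u]})\le D+\frac{\ell^*}{\lambda'}\sum_{j\in G}\varphi_{u,j}.$$

Averaging over $G$ replaces the last sum by $\frac{k-s}k\varphi_u$. Now multiply by $(1-\tau)\tau^{u-1}$ and sum over $u\in[m]$. These weights sum to at most $1$, so by (1) the right side is at most the right side of (5). On the left we use

$$\sum_{u=1}^m(1-\tau)\tau^{u-1}(m-u)\ge\sum_{u=1}^\infty(1-\tau)\tau^{u-1}(m-u)=m-\frac1{1-\tau}\ge m-k.\qquad∎$$

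**Remark 2.** Lemma 3 also gives $H(Z)\ge(1-\eta)mL$. If the servers are deterministic, then $Z$ is a function of $A_T$. In that case every $t$-set must send at least $(1-\eta)mL$ bits. For two servers with coins, the bound $H(Z)\le r\ell_2$ gives

$$(1-\eta)mL\le\ell_2+\frac{\ell_1\ell_2}{\lambda'}\le D+\frac{D^2}{4\lambda'}. \tag{6}$$

### C. Linear Schemes with $s+t<k$

Here the honest servers may jointly know the index, so Lemma 3 does not apply. We construct an attack instead. The adversary simulates the honest servers many times and picks an error that passes the simulated checks.

**Theorem 4.** *There is $c_0=c_0(k)$ such that, if $s+t<k$, $m\ge c_0$ and $16\le\lambda\le L$, every linear $(s,\lambda)$-transparent scheme has*

$$\Delta=\Omega\big(\min\{m\lambda,\ L^{t/(t+1)}\lambda^{1/(t+1)}\}\big).$$

*Proof.* We may assume $\Delta\le L$, so that $D\le(k+1)L$. Let server $1$ have the longest answer, so that $\ell_1\ge L/k$. It will be the only cheater. Put

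$$G=[k]\setminus\{1\},\qquad R=\lceil2^{k+3}(k+1)L/\lambda\rceil,\qquad r=\lceil R^{1/(t+1)}\rceil\le R,$$

$$\theta=2^k(D+2kR\Delta)/m,\qquad\xi=\theta+r\Delta.$$

We will show that $\xi=\Omega(L)$. This suffices, because

$$\xi=O\Big(\frac Lm+\frac{L\Delta}{m\lambda}+\Delta\,(L/\lambda)^{1/(t+1)}\Big)$$

and the first term can be absorbed when $m\ge c_0$.

*Step 1: choosing the index.* By (4), every $t$-set $T$ satisfies

$$\sum_iI(X_i;A_T^{[2R]})\le H(A_T^{[2R]})\le D+2kR\Delta.$$

We can therefore fix an index $i$ with $I(X_i;A_T^{[2R]})\le\theta$ for all $t$-sets $T$. We claim that, for every $t$-set $T\subseteq G$,

$$I_i(A_1;Z_T)=O(\xi),\qquad\text{where } Z_T=(A_T^{[2R]},A_G^{[r]}). \tag{7}$$

Let $\ell=L/(k-t)$. By Lemma 2, each $\ell_j$ equals $\ell+O(\xi)$. By (4) and the choice of $i$, every $t$-set $T'$ has

$$H(A_{T'}^{[r]})\le\theta+D-L+kr\Delta=t\ell+O(\xi).$$

Han's inequality gives $H_i(A_G^{[r]})\le(k-1)\ell+O(\xi)$. Using (3), we get

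$$I_i(X_i;Z_T)\le\theta+H_i(A_G^{[r]})-H(A_T)\le(k-1-t)\ell+O(\xi).$$

Since $A_1$ and $Z_T$ determine $X_i$, it follows that $H_i(A_1\mid Z_T)\ge H_i(X_i\mid Z_T)\ge\ell-O(\xi)$. Together with $H(A_1)\le\ell+O(\xi)$, this proves (7).

*Step 2: the simulated checks.* Give each server in $G$ one more independent answer, with superscript $0$. These will be the real answers.

Let $V_j^v$ be the space of linear forms on $\mathbb F_2^{mL}$ spanned by the linear parts of the bits of $A_j^v$. Sets of indices denote sums of these spaces, and $V=V_1^1$. Entropies are now expected dimensions, and mutual informations are expected dimensions of intersections. Write $\dim(P\mid Q)=\dim(P+Q)-\dim Q$.

For a $t$-set $T\subseteq G$, the spaces $B_T(n)=V\cap(V_G^{[r]}+V_T^{[n]})$ increase with $n$ and have dimension at most $D$. So there is an integer $n_T\in[R,2R)$ with

$$\mathbb E\dim\big(B_T(n_T+1)\mid B_T(n_T)\big)\le D/R.$$

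Put

$$B=\sum_TB_T(n_T),\qquad B_T^+=V\cap(V_G^{[r]}+V_T^{[n_T]}+V_T^0).$$

By (7), $\mathbb E\dim B=O(\xi)$. Since $n_T+1>r$, we may exchange the superscripts $0$ and $n_T+1$. This gives $\mathbb E\dim(B_T^+\mid B)\le D/R$.

*Step 3: the real checks add little.* For $g\in\{0,\dots,r\}^G$, let $J(g)=V\cap\sum_{j\in G}V_j^{g_j}$. For $U\subseteq G$, let $P_U$ be the sum of the spaces $J(g)$ over all $g$ whose set of zero coordinates is exactly $U$. In particular, $P_G=V\cap V_G^0$.

If $|U|\le t$, then $P_U\subseteq B_T^+$ for any $t$-set $T$ with $U\subseteq T\subseteq G$.

If $|U|>t$, then for $c\in\{0,\dots,r\}^U$ let $Q_c$ be the sum of the $J(g)$ with $g_U=c$ and $g_j\in[r]$ for $j\notin U$. Then $Q_{\mathbf 0}=P_U$, and the other spaces $Q_c$ sum to $\sum_{U'\subsetneq U}P_{U'}$. Moreover,

$$\sum_c\dim\Big(Q_c\,\Big|\sum_{c'\ne c}Q_{c'}\Big)\le\dim V\le D.$$

Permuting the answers of each server in $U$ shows that all $(r+1)^{|U|}\ge R$ terms have the same expectation. Hence $\mathbb E\dim(P_U\mid\sum_{U'\subsetneq U}P_{U'})\le D/R$.

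Now add to $B$ first the spaces $B_T^+$, and then the spaces $P_U$ with $|U|>t$ in order of increasing $|U|$. There are at most $2^k$ additions. So $d_0=\dim(P_G\mid B)$ satisfies

$$\mathbb E\,d_0\le2^kD/R\le\lambda/8. \tag{8}$$

*Step 4: the attack.* Knowing $\omega$, the adversary draws all coins with positive superscripts and computes $B$. It picks $\delta\in\mathbb F_2^{mL}$ uniformly among the vectors annihilated by $B$. It then answers with the coins of $A_1^1$, as if the database were $\mathbf x+\delta$.

Suppose that $P_G$ annihilates $\delta$. Then some $\delta'$ agrees with $\delta$ on $V$ and is annihilated by $V_G^0$. The verifier receives exactly the honest answers for $\mathbf x+\delta'$, so it outputs $x_i+\delta'_i$.

Let $W$ be the space of forms that depend only on file $i$. Put $M=V\cap(V_G^0+W)\supseteq P_G$ and $d_1=\dim(M\mid B)\ge d_0$. If $\delta'_i=0$, then $M$ annihilates $\delta'$, and hence also $\delta$. Given all coins, the attack therefore succeeds with probability at least $2^{-d_0}-2^{-d_1}$.

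By (3),

$$\mathbb E\dim M=I_i(A_1;A_G,X_i)\ge\ell_1-(k+1)\Delta,\qquad\mathbb E\dim P_G=I_i(A_1;A_G)\le\Delta.$$

Also $d_1\ge\dim M-\dim B$ and $d_0\le\dim P_G$. Thus the nonnegative variable $\ell_1-d_1+d_0$ has expectation $O(\xi)$. Markov's inequality gives $\Pr[d_1=d_0]=O(\xi/L)$.

If $\xi/L$ were below a small enough constant, this probability would be at most $1/4$. By (8), we would then have both $d_1>d_0$ and $d_0\le\lambda/2$ with probability at least $1/2$. The attack would succeed with probability at least $2^{-\lambda/2-2}>2^{-\lambda}$, a contradiction. ∎

## V. Comparisons

We first compare the constructions with the lower bounds. Let $\Delta^*$ be the least overhead of an $(s,\lambda)$-transparent scheme, and let $\Delta^*_{\rm lin}$ be the least overhead of a linear one.

**Theorem 5.** *There is $c_0=c_0(k)$ such that the following holds for $m,\lambda\ge c_0$ and $L\le(k/t)^m$.*

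*(a) If $s+t\ge k$ and $\lambda\le mL$, then $\Delta^*=\Theta(\min\{m\lambda,\sqrt{mL\lambda}\})$.*

*(b) If $s+t\ge k$ and $m,\lambda,L/(m\lambda)\to\infty$, then $\Delta^*=(1+o(1))\dfrac{km\lambda}{k-s}$.*

*(c) If $s+t<k$ and $\log L\le\lambda\le L$, then $\Delta^*_{\rm lin}=\Theta(\min\{m\lambda,L^{t/(t+1)}\lambda^{1/(t+1)}\})$.*

*Proof.* The bound on $L$ gives $L/(1-\tau)-L/C_m\le k$ and $\log L=O(m)$. Theorem 1 with $b=1$ then yields

$$\Delta\le\frac{km\lambda}{k-s}+O(m+\lambda).$$

If $L<m\lambda$ and $\lambda\le mL$, the choice $b=\lceil\sqrt{m\lambda/L}\rceil\le m$ yields $D=O(\sqrt{mL\lambda})$. Together with Theorem 2, this proves all the upper bounds.

For the lower bound in (a), choose $c_0$ so that $(1-\eta)(m-k)-k\ge m/2$. Substituting $\ell^*\le D\le kL+\Delta$ in (5) gives

$$\frac{mL}2\le\Delta+\frac{2kL\Delta}\lambda+\frac{2\Delta^2}\lambda.$$

One of the three terms is at least $mL/6$. Since $mL\ge\sqrt{mL\lambda}$, part (a) follows.

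In (b), an optimal scheme has $\Delta=O(m\lambda)=o(L)$. Hence $D=O(L)$, and $\ell^*=(1+o(1))L$ by Lemma 2. Now (5) gives the lower bound. The lower bound in (c) is Theorem 4. ∎

Table 1 sets the two-server case beside the schemes of [3]. In every row the adversary knows the database, the index and its own query.

| Scheme | Adversary also knows | Assumption | Download |
|---|---|---|---|
| $\Pi_1$ of [3] | nothing | none | $4L$ |
| $\Pi_2$ of [3] | the key | discrete logarithm | $4L$ |
| $\Pi_3$ of [3] | nothing | discrete logarithm | $2L$ and two hashes |
| Remark 1 | nothing (there is no key) | none | $4L+2\log p$ |
| $\Gamma_1$ | all client coins | none | $2L+\Theta(\min\{m\lambda,\sqrt{mL\lambda}\})$ |

*Table 1. Two-server schemes. The last row assumes the conditions of Theorem 5(a).*

For example, take $2^{30}$ files of one kilobyte ($L=2^{13}$) and $\lambda=128$. The scheme $\Pi_1$ downloads about 4 kilobytes. By (6), every transparent two-server scheme downloads more than 7 megabytes. The scheme $\Gamma_1$ with $b=2^{12}$ downloads less than 17 megabytes.

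For one-bit files and $c_0\le\lambda\le m$, the upload of $\Gamma_1$ is $O(\sqrt{m/\lambda})$. The optimal *total* communication of transparent two-server PIR is therefore $\Theta(\sqrt{m\lambda})$. Without verification, $m^{o(1)}$ bits suffice [18].

## VI. Conclusion

We studied result verification when the client has no secrets from the cheating servers. For two servers, and whenever $s+t\ge k$, we found the order of the optimal overhead and its leading constant for long files. The dependence on the number of files is unavoidable exactly in this range of $s$ and $t$.

Two questions remain open. The first concerns two servers with $\lambda\to\infty$, $L=o(m\lambda)$ and $\lambda=o(mL)$. There, (6) and Theorem 1 place the optimal download between $(2-o(1))\sqrt{mL\lambda}$ and $(4+o(1))\sqrt{mL\lambda}$, and we do not know the constant. The second is whether nonlinear schemes can beat Theorem 4 when $s+t<k$.
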